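# Deterministic Resetting Rules, Tuned from Neighbor Labels or Network Size, Globally Synchronize Pulse-Coupled Oscillators on Every Rooted Digraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javed, Poveda, and Chen asked whether a deterministic resetting algorithm can globally synchronize pulse-coupled oscillators over all rooted digraphs. We answer this question in their model, which has a fixed digraph, a common frequency, instantaneous pulses, and no state other than the phase. The answer is yes, provided that the rules are tuned with a little information about the network. We give a piecewise linear rule that each agent tunes from its own label and the labels of its in-neighbors. On every rooted digraph and from every initial condition, it brings the phases within a prescribed distance of each other in slightly more than one period. It then synchronizes them exponentially, at a network-dependent rate. When the number $N$ of agents is known, it suffices to give one branch of the classical binary rule a small slope. This works on all rooted digraphs with $N$ vertices if and only if all thresholds are below $1/(N-1)$. Conversely, well-posed rules that depend only on an agent's own label cannot give stable, non-Zeno global synchronization on all rooted digraphs. Neither can piecewise continuous rules that depend only on its unlabeled neighborhood.

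## I. Introduction

We study $N\ge2$ pulse-coupled oscillators (PCOs), or agents, at the vertices of a fixed directed graph (digraph). Time is measured in periods. The phase $\tau_i\in[0,1]$ of agent $i$ obeys

$$\tau_i<1\ \Rightarrow\ \dot\tau_i=1,\qquad\qquad \tau_i=1\ \Rightarrow\ \tau_i^+=0. \tag{1}$$

In the second case the agent *fires*. Each out-neighbor $j$ receives a pulse at once and applies its phase update rule:

$$\tau_j^+\in\mathcal R_j(\tau_j). \tag{2}$$

Pulses carry no data, not even the identity of the sender.

Global synchronization requires a rooted digraph. Javed, Poveda, and Chen [1] proved that this condition is sufficient, with probability one, if agents withhold pulses at random. They left open whether any deterministic resetting algorithm achieves global synchronization over all rooted digraphs.

We treat this question under the requirements of [1], [2]. The rules must have closed graphs, solutions must be non-Zeno, and synchronization must be uniformly globally asymptotically stable. This covers every initial condition, every ordering of simultaneous firings, and both choices at a discontinuity. It excludes fragile rules such as "fire on every pulse unless the phase is exactly zero," whose closure lets a pulse circulate forever in zero time. Our results are the following.

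1. **Local information suffices** (Theorem 3.2, Corollary 3.3). Suppose that agents have distinct integer labels, and that each knows its own label and those of its in-neighbors at tuning time. Then an explicit rule works on every rooted digraph. For a chosen $\rho\in(0,1/20]$, all phases lie in an arc of length $5\rho$ after $1+7\rho$ periods, whatever the size of the network. Without labels, the same holds given bounds on depth and in-degree.

2. **The binary rule can be repaired, with a sharp threshold** (Theorem 4.1). Every sufficiently small positive slope on its upper branch makes it work on all rooted digraphs with $N$ vertices, if and only if all thresholds are below $1/(N-1)$.

3. **Some information is necessary** (Theorem 5.1). An agent's own label is not enough, however irregular the rules are. For piecewise continuous rules, its unlabeled neighborhood is not enough either. For a common piecewise continuous rule, asymptotic convergence cannot be improved to finite-time convergence.

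Earlier deterministic results restrict the digraph or the initial condition. Global results are known for cycles [5], for complete, strongly rooted and bidirectional graphs [6], for chains and directed trees [7], and for undirected trees [8]. Proskurnikov and Cao [9] treat all rooted digraphs, for initial phases in an open half circle, and they single out general initial conditions as an open problem. The algorithms in [1], [10], [11] rely on randomness.

The closest work concerns the deterministic binary rule, which resets a phase below a threshold to $0$ and a phase above it to $1$. It synchronizes strongly connected digraphs if the thresholds are below $1/N$ [3], [4]. In [2, Prop. 1] this bound is improved to $1/(N-1)$ and shown to be tight. The same paper treats digraphs whose cycles all lie among the roots, and shows in [2, Prop. 3] that no choice of thresholds handles all rooted digraphs. Section IV starts from the counting argument of these works, which produces a time interval without pulses.

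We also build on two known obstructions. Lyu [8] observed, for an inhibitory coupling, that the leaves of a star can silence its center. We show that stability forces this behavior on arbitrary rules. Rotating waves on cycles are a classical obstruction; see [5], and see [12] for related impossibility results on digital clocks.

Our constructions rest on two ideas. First, a pulse that arrives just before an agent would fire should move it most of the way to firing, but not all the way. The binary rule fails because a cycle that runs slightly ahead of the root keeps triggering itself, and a short lag makes that cycle lose its lead. Second, the backward reset can be made so weak that no behavior of the in-neighbors silences an agent. Every agent then fires close to each firing of each in-neighbor, so a single firing of the root aligns the network.

Section II contains preliminaries. Sections III and IV establish the two algorithms, and Section V proves the impossibility results. Section VI concludes.

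**Notations.** Sums of subsets of $\mathbb R$ are Minkowski sums, and $\equiv$ is congruence modulo $1$. We write $\tau(t^-)$ and $\tau(t^+)$ for the state before and after all jumps at time $t$. When a rule is defined on closed intervals that share an endpoint, both values are allowed there.

## II. Preliminaries

### A. Graph Theory

A digraph $\mathcal G=(\mathcal V,\mathcal E)$ has no self-arcs. Its $N$ vertices are distinct positive integers, called *labels*. An edge $(i,j)$ carries pulses from $i$ to $j$, and $\mathcal N_j$ is the set of in-neighbors of $j$.

A *root* is a vertex with a path to every other vertex, and $\mathcal G$ is *rooted* if it has a root. The roots induce a strongly connected subgraph that no edge enters. We say that $\mathcal G$ has *depth at most $d$* if some root reaches every vertex by a path with at most $d$ edges. In a *star*, one vertex (the center) is joined in both directions to each of the others (the leaves), and there are no further edges.

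### B. Hybrid Dynamical System

A *rule* is a set-valued map $[0,1]\rightrightarrows[0,1]$ with nonempty values and closed graph. It is *piecewise continuous* if it has a selection with finitely many discontinuities.

Given rules $\mathcal R=(\mathcal R_j)_{j\in\mathcal V}$ and $\mu\in[0,1)$, we define a hybrid dynamical system $\mathcal H_\mu$ in the sense of [13]:

$$\tau\in C:=[0,1]^N,\quad \dot\tau\in[1-\mu,1+\mu]^N;\qquad\quad \tau\in D:=\{\tau\in C:\max_i\tau_i=1\},\quad \tau^+\in G(\tau).$$

An element of $G(\tau)$ is obtained by choosing one agent $i$ with $\tau_i=1$, resetting it to $0$, and applying (2) to its out-neighbors. Simultaneous firings are thus processed one at a time, in any order.

The system $\mathcal H_0$ is the model (1)–(2), and $\mu>0$ allows frequency errors. We take $\mu=0$ unless stated otherwise. The map $G$ has closed graph, so the system satisfies the hybrid basic conditions of [13].

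By a solution $\tau(t,k)$ we mean a maximal solution, where $k$ counts jumps. Solutions are complete, because flow is possible from $C\setminus D$ and $G(D)\subset C$. No flow is possible from $D$.

### C. Stability and Convergence Notions

Identify the phases $0$ and $1$, and let $V(\tau)$ be the length of the shortest arc containing all phases. The function $V$ is continuous on the compact set $C$, and its zero set is the synchronization set $\mathcal A_s$. It can therefore replace the distance to $\mathcal A_s$ in the following notion from [2].

**Definition 2.1.** The pair $(\mathcal R,\mathcal G)$ is a **sync-pair** if the following hold for $\mathcal H_0$.

- Every solution is uniformly non-Zeno: it has a bounded number of jumps per unit of time.
- The set $\mathcal A_s$ is uniformly globally asymptotically stable: for some $\psi\in\mathcal{KL}$, all solutions satisfy $V(\tau(t,k))\le\psi(V(\tau(0,0)),t+k)$.

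It is an **exponential sync-pair** if there are $J,c,\lambda>0$ such that every solution has at most $J$ jumps in each closed time interval of length one and satisfies

$$V(\tau(t,k))\le c\,e^{-\lambda t}\,V(\tau(0,0)).$$

An exponential sync-pair is a sync-pair, since $k\le J(t+1)$.

### D. Convergence near Synchronization

An *offset* of agent $j$ at time $t$ is a real number $\theta_j\equiv t-\tau_j$. A larger offset means a later clock. Put $m:=\min_j\theta_j$ and $M:=\max_j\theta_j$. Then $V\le M-m$, with equality if $M-m<1/2$. Offsets with $M-m=V$ can always be chosen.

**Definition 2.2.** Let $\delta,\gamma\in(0,1/2]$. The rules are **$(\delta,\gamma)$-attracting** if, for all $j$ and all $u\in(0,\delta)$,

$$\mathcal R_j(0)=\{0\},\qquad \mathcal R_j(u)\subset[0,(1-\gamma)u]\cup\{1\},$$

$$\mathcal R_j(1)=\{1\},\qquad \mathcal R_j(1-u)\subset[1-(1-\gamma)u,\;1-\gamma u].$$

For such rules, we continue the offsets along a solution as long as $M-m<\delta$. During flows, let $\dot\theta_j=1-\dot\tau_j$. When $i$ fires, each out-neighbor $j$ has $\tau_j\equiv\theta_i-\theta_j$, and there are three cases.

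- If $\theta_j=\theta_i$, then $\tau_j\in\{0,1\}$ and nothing changes.
- If $\theta_j<\theta_i$, then $\tau_j=\theta_i-\theta_j$. Put $\theta_j^+=\theta_i$ if $\tau_j^+=1$, and $\theta_j^+=\theta_i-\tau_j^+$ otherwise.
- If $\theta_j>\theta_i$, then $\tau_j=1-(\theta_j-\theta_i)$. Put $\theta_j^+=\theta_i+1-\tau_j^+$.

All other offsets, including $\theta_i$, stay fixed. Definition 2.2 gives

$$\theta_j^+\ \ge\ \min\{\theta_i,\theta_j\}+\gamma|\theta_i-\theta_j|, \tag{3}$$

$$\theta_j^+\ \le\ \max\{\theta_i,\ \gamma\theta_i+(1-\gamma)\theta_j\}. \tag{4}$$

These inequalities prove the following lemma.

**Lemma 2.1.** *Let the rules be $(\delta,\gamma)$-attracting. While $M-m<\delta$, jumps of $\mathcal H_\mu$ keep all offsets in $[m,M]$, and flows move each offset at speed at most $\mu$. In particular, if $\mu=0$ and all offsets lie in an interval $I$ of length less than $\delta$, then they stay in $I$, and all later firings occur at times in $I+\mathbb Z$.*

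Given a time $s$, we call $[s+n,s+n+1)$ *round $n$*, for $n=0,1,\dots$ We write $\theta_j(n)$, $m(n)$, $M(n)$ for the values at $(s+n)^-$. The next two results adapt the usual diameter argument for consensus [9], [14]. They are proved in the Appendix.

**Lemma 2.2.** *Let $i^*$ be a root and $\gamma\in(0,1)$. Consider a solution in which every agent fires in every round, with at most $J$ jumps per round. Suppose that real numbers $\theta_j$ change only when $j$ receives a pulse, and then obey (3), with $i$ the sender. Then*

$$m(n+N)-m(n)\ \ge\ \gamma^{JN}\big(\theta_{i^*}(n)-m(n)\big).$$

**Proposition 2.3.** *Let $\mathcal G$ be rooted and let the rules be $(\delta,\gamma)$-attracting. Suppose that there are $J$ and $T^*$ such that every solution has at most $J$ jumps in each closed unit time interval and satisfies $V<\delta$ at some time $t\le T^*$. Then $(\mathcal R,\mathcal G)$ is an exponential sync-pair.*

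It thus remains to bring every solution close to $\mathcal A_s$.

## III. Deterministic Resetting Algorithm with Local Tuning

### A. Well-Posed Hybrid Dynamical System

Agent $j$ has parameters $r_j\in(0,1/2)$ and $a_j\in(0,1]$, and uses the rule

$$\mathcal R_j(x)=\begin{cases}(1-a_j)\,x, & x\in[0,r_j],\\ 1, & x\in[r_j,\tfrac12],\\ 1-r_j(1-x), & x\in[\tfrac12,1].\end{cases} \tag{5}$$

These rules are $(1/2,\gamma)$-attracting, with $\gamma=\min_j\min\{a_j,r_j\}$. Throughout this section we consider $\mathcal H_\mu$ with $0\le\mu\le1/20$.

**Lemma 3.1.** *Along every solution, the following hold for each agent $j$.*

1. *Consecutive firings of $j$ are at least $r_j/(1+\mu)$ apart in time.*
2. *Once $\tau_j>r_j$, the phase does not decrease until $j$ fires.*
3. *If $j$ uses the second or third branch of (5), then $\tau_j^+>r_j$, and $j$ fires within time $r_j$.*

*Proof.* After a firing the phase is $0$, and pulses cannot increase it before it reaches $r_j$. This gives item 1. The second and third branches have values at least $\max\{x,1-r_j/2\}$. This gives items 2 and 3. ∎

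By item 1, the number of jumps per unit of time is bounded uniformly over all solutions. Solutions therefore exist for all $t\ge0$.

### B. Stability Analysis

**Definition 3.1.** Let $\rho\in(0,1/20]$. The parameters are **$\rho$-tuned** for a rooted digraph $\mathcal G$ if both of the following hold.

- **(T1)** Every agent $j$ satisfies $\ a_j\sum_{i\in\mathcal N_j}(1+4r_j/r_i)\le1$.
- **(T2)** Some root $i^*$ reaches every vertex by a path along which the $r_j$, endpoints included, sum to at most $\rho$.

We can now state the main result.

**Theorem 3.2.** *Let $\mathcal G$ be a rooted digraph, and let the agents use (5) with $\rho$-tuned parameters.*

1. *For every $\mu\in[0,1/20]$, every solution of $\mathcal H_\mu$, from every initial condition, satisfies*

$$V(\tau(t,k))\le5\rho+3\mu\qquad\text{whenever } t>1+7\rho+2\mu .$$

2. *The pair $(\mathcal R,\mathcal G)$ is an exponential sync-pair.*

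The agents can meet both tuning conditions without knowing the digraph or its roots.

**Corollary 3.3.** *Fix $\rho\in(0,1/20]$. The conclusions of Theorem 3.2 hold in each of the following cases.*

1. *The digraph is any rooted digraph, and agent $j$ sets*

$$r_j=\frac{\rho}{j(j+1)},\qquad a_j=\Bigg(1+\sum_{i\in\mathcal N_j}\Big(1+\frac{4\,i(i+1)}{j(j+1)}\Big)\Bigg)^{-1}.$$

2. *The digraph is rooted, with depth at most $d$ and in-degrees at most $\Delta$, and all agents set $r_j=\rho/(d+1)$ and $a_j=1/(5\Delta)$.*

*Proof.* Condition (T1) is immediate in both cases. In the first case, (T2) holds because the labels are distinct and $\sum_{j\ge1}1/(j(j+1))=1$. In the second, it holds along paths with at most $d+1$ vertices. ∎

**Remark 3.1.** In the first case no agent needs a bound on $N$. When an agent joins the network, only its out-neighbors have to be retuned.

**Remark 3.2.** The leading term of one period in Theorem 3.2 is optimal. On the single edge $(1,2)$ with initial state $(0,1/2)$, no pulse is delivered before $t=1$, whatever the rules are. The rate $\lambda$ in item 2 does depend on the network, and the value given by our proof can be very small.

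To prove Theorem 3.2, we first show that no agent can be silenced.

**Lemma 3.4.** *Assume (T1). If $t\ge3r_j$ and $\tau_j(t,k)\le r_j$, then $j$ fires at some time in $[t-3r_j,t]$. Consequently, $j$ fires in every closed time interval of length $1+3r_j+2\mu$.*

*Proof.* Suppose that $j$ does not fire between $(t-3r_j)^-$ and $(t,k)$. By items 2 and 3 of Lemma 3.1, its phase is at most $r_j$ throughout this window, and it handles every pulse by the first branch. Each pulse therefore lowers its phase by at most $a_jr_j$.

By item 1 of that lemma, an in-neighbor $i$ fires at most $1+3r_j(1+\mu)/r_i\le1+4r_j/r_i$ times in the window. By (T1), the pulses lower the phase by at most $r_j$ in total. The flow raises it by at least $3r_j(1-\mu)>2r_j$. Hence $\tau_j(t,k)>r_j$, a contradiction.

For the last claim, if $j$ does not fire in $[s,s+3r_j]$, then its phase exceeds $r_j$ at the end of this interval. It then fires within time $1/(1-\mu)\le1+2\mu$. ∎

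**Lemma 3.5.** *Assume (T1). If $(i,j)\in\mathcal E$ and $i$ fires at a time $t\ge3r_j$, then $j$ fires at some time in $[t-3r_j,\,t+r_j]$.*

*Proof.* If $\tau_j\le r_j$ when the pulse arrives, apply Lemma 3.4. Otherwise, apply item 3 of Lemma 3.1. ∎

This lemma assumes nothing about the state of the other agents, so it can be chained along a path.

**Proposition 3.6.** *Let the parameters be $\rho$-tuned. If $i^*$ fires at a time $t_0\ge3\rho$, then $\tau((t_0+\rho)^+)\in[0,5\rho]^N$.*

*Proof.* Take a path $i^*=j_0,j_1,\dots,j_p$ as in (T2), and put $\sigma_q:=r_{j_1}+\dots+r_{j_q}$, with $\sigma_0=0$. We claim that $j_q$ fires in $[t_0-3\sigma_q,\,t_0+\sigma_q]$.

This holds for $q=0$. If it holds for some $q<p$, then that firing occurs at a time at least $3(\rho-\sigma_q)\ge3r_{j_{q+1}}$. Lemma 3.5 gives the claim for $q+1$. Thus every agent fires in $[t_0-3\rho,\,t_0+\rho]$.

Now follow an agent $j$ from its last firing at a time $\le t_0+\rho$ up to $(t_0+\rho)^+$. While it uses only the first branch, its phase is at most $4\rho(1+\mu)\le5\rho<1/2$. The first other branch that it could use is therefore the second. That would set its phase to $1$ and force another firing at the same instant, contrary to the choice of the last firing. Hence $\tau_j((t_0+\rho)^+)\le5\rho$. ∎

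*Proof of Theorem 3.2.* Put $L:=1+3\rho+2\mu\le5/4$. Since $r_{i^*}\le\rho$, Lemma 3.4 shows that $i^*$ fires in every closed interval of length $L$. If $t>4\rho+L$, it therefore fires at some time $t_0\ge3\rho$ with $0<t-(t_0+\rho)\le3/2$.

By Proposition 3.6, we can choose offsets at $(t_0+\rho)^+$ with $M-m\le5\rho$. By Lemma 2.1, $M-m$ grows at rate at most $2\mu$ while it is below $1/2$. Since $5\rho+3\mu<1/2$, it stays at most $5\rho+3\mu$ up to $(t,k)$. This proves item 1.

For $\mu=0$, item 1 gives $V\le1/4$ at $t=2$. Item 2 now follows from Proposition 2.3. ∎

## IV. The Tilted Binary Resetting Algorithm

### A. Well-Posed Hybrid Dynamical System

For thresholds $r_j\in(0,1)$ and a slope $b\in[0,1)$, consider

$$\mathcal R_j(x)=\begin{cases}0, & x\in[0,r_j],\\ 1-b(1-x), & x\in[r_j,1].\end{cases} \tag{6}$$

For $b=0$ this is the binary rule of [1]–[4]. For $b>0$ it has the piecewise linear form used in [11], with a flat lower branch and a movable break point.

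Put $\underline r:=\min_jr_j$ and $\bar r:=\max_jr_j$. As in Lemma 3.1, consecutive firings of an agent are at least $\underline r$ apart. There is thus a uniform bound $J$ on the number of jumps per unit of time. A phase above $r_j$ does not decrease until $j$ fires. After using the upper branch, $j$ has phase above $r_j$ and fires within time $b$.

**Example 4.1.** Take the edges $(1,2),(2,3),(3,2)$ and the state $(1-y,1-y,1)$, with $y>0$ small. Agent 3 fires. Agent 2 fires $by$ later and resets agent 3. The root then fires and resets agent 2. The lead of agent 3 has changed from $y$ to $(1-b)y$. It persists forever under the binary rule, and it decays for $b>0$.

### B. A Sharp Threshold for Global Synchronization

**Theorem 4.1.** *Let $N\ge2$ agents use (6), and put $\ell:=1/(N-1)$.*

1. *Suppose that $\bar r<\ell$, and put $\kappa:=\min\{\underline r,\ \ell-\bar r\}$. If $0<b\le\kappa/(10N)$, then $(\mathcal R,\mathcal G)$ is an exponential sync-pair for every rooted digraph $\mathcal G$ on these agents.*
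2. *If $\bar r\ge\ell$, then there is a star on these agents that gives a sync-pair for no $b\in[0,1)$.*

For example, identical agents may use $r_j=1/(2N)$ and $b=1/(20N^2)$.

For $b>0$, pulses create new positions on the circle, and $V$ can increase. The main point of the proof is that a pulse-free interval nevertheless recurs in every period.

Assume the hypotheses of item 1, and put $\beta:=Nb\le\kappa/10$. The rules are $(\kappa,b)$-attracting. Fix a solution and a root $i^*$.

Some pulse is delivered by time $1$, since otherwise $i^*$ would run undisturbed, fire, and deliver one. We move the time origin to just after this jump. One agent then has initial phase $0$, and another has initial phase in $\{0\}\cup[1-b,1]$.

Call a firing of $j$ *induced* if $j$ has used the upper branch since its previous firing, or since the time origin if there is none. Otherwise call it *free*. We use two facts.

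- **(F1)** *If a firing occurs at time $t$, then a free firing occurs in $[t-\beta,t]$.* An induced firing comes at most $b$ after the firing that induced it. If we could trace back $N$ such steps, some agent would fire twice within time $\beta<\underline r$, which is impossible.

- **(F2)** *A free firing of $j$ occurs at time $1-\tau_j(0,0)$, or exactly one unit after a firing of $j$ or of an in-neighbor. It comes at least one unit after any previous firing of $j$.* This holds because the phase has only flowed since the time origin, or since it was last set to $0$.

**Lemma 4.2.** *There is $s\in[1,2)$ such that no firing occurs in $(s-\ell+4\beta,\ s)$ or in $(s+1-\ell+4\beta,\ s+1)$.*

*Proof.* By the choice of the time origin, the numbers $1-\tau_j(0,0)$ lie in $S+[0,b]$, where $S$ is a $1$-periodic set with at most $N-1$ points per period. By (F1), (F2), and induction on $q=1,2,3$, all firing times less than $q$ lie in $S+[0,(q+1)\beta]$. Choose $s\in S\cap[1,2)$ with $(s-\ell,s)\cap S=\varnothing$. ∎

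Define rounds using this $s$. Call round $n$ *ready* if all phases exceed $\bar r$ at $(s+n)^-$. This holds whenever the round is preceded by a firing-free open interval of length $\ell-7\beta>\bar r$. In particular, round $0$ is ready.

In a ready round, each agent's phase stays above its threshold until it fires. So every agent $j$ fires in the round. Let $n+f_j(n)$ be the time of its first firing. Then

$$f_j(n)\le f_i(n)+b\qquad\text{for all }(i,j)\in\mathcal E. \tag{7}$$

Indeed, when $i$ first fires, $j$ either has already fired in the round or uses the upper branch.

Let $f$ be the minimum of $f_j(0)$ over all roots $j$. By Lemma 4.2,

$$s\le f\le s+1-\ell+4\beta. \tag{8}$$

**Proposition 4.3.** *Every round $n$ is ready, satisfies $f\le f_{i^*}(n)\le f+\beta$, and contains no firing after time $n+f+3\beta$.*

*Proof.* By (7), every root fires in $[f,f+\beta]$. Since $\beta<\underline r$, the roots have phases in $[0,\beta]$ at $(f+\beta)^+$, and hence offsets in $[f,f+\beta]$.

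No edge enters the set of roots, so Lemma 2.1 applies to this subnetwork. From then on, roots fire only at times in $[f,f+\beta]+\mathbb Z$. By (8), $[f,f+\beta]\subset[s,s+1)$. Hence $f\le f_{i^*}(n)\le f+\beta$ in every ready round.

Suppose that round $n$ is ready. By (7), $f_j(n)\le f+2\beta$ for all $j$. By (F2), only the first firing of an agent in the round can be free. By (F1) and (8), every firing in the round occurs no later than

$$n+f+3\beta\ \le\ (s+n+1)-(\ell-7\beta).$$

So round $n+1$ is ready, and the result follows by induction. ∎

*Proof of Theorem 4.1.* For item 1, we define offsets for all $t\ge s$. During round $n$, call $j$ *waiting* if it has not yet fired in the round, or if it has used the upper branch since its last firing. Otherwise call it *resting*. Put

$$\theta_j:=\begin{cases}t-n+1-\tau_j, & j\text{ waiting},\\ t-n-\tau_j, & j\text{ resting}.\end{cases}$$

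Each use of the upper branch is followed by a firing within time $b$. By Proposition 4.3, all agents are therefore resting at the end of a round, and $\theta_j$ does not change from one round to the next. Since the last reset in round $n$ occurs by time $n+f+3\beta$,

$$M(n+1)\le f+3\beta. \tag{9}$$

A resting agent has phase below $1$. So a firing agent $i$ is waiting, and $\theta_i=t-n$ both before and after it fires. There are two cases for a receiver $j$.

- If $j$ is waiting, then $\tau_j>r_j$ and $\theta_j\ge\theta_i$, and $\theta_j^+=\theta_i+b(\theta_j-\theta_i)$.
- If $j$ is resting, then $\theta_j\le\theta_i\le\theta_j^+$ on either branch.

Thus (3) holds with $\gamma=b$. Pulses can only hasten the first firing of an agent in a round, so $\theta_{i^*}(n)\ge f_{i^*}(n)\ge f$. Lemma 2.2 gives

$$f-m(n+N)\le(1-b^{JN})\,\big(f-m(n)\big).$$

Also $f-m(0)\le f-s<1$. Hence $m(n)\ge f-\beta$ for some $n\ge1$ that does not depend on the solution. With (9), this gives $V\le4\beta<\kappa$ at a uniformly bounded time. Proposition 2.3 proves item 1.

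For item 2, note that $\ell\le\bar r<1$ forces $N\ge3$. Take a star whose center has threshold $\bar r$. Start the center at $0$ and the leaves at $\ell,2\ell,\dots,1$. The center receives a pulse each time its phase reaches $\ell\le\bar r$, and it may reset to $0$ every time. Along this solution the center never fires, so the leaves keep their distances. ∎

## V. Impossibility Results

The first tuning in Corollary 3.3 uses both labels and neighborhoods. We now show what happens if either is removed.

**Theorem 5.1.**

1. *Let $\mathcal R_1,\mathcal R_2,\dots$ be arbitrary rules, and let agent $j$ use $\mathcal R_j$ in every digraph. Suppose that the three rooted digraphs on $\{1,2\}$ give sync-pairs. Then, on some star with vertex set $\{1,\dots,N\}$, there is a nonempty open set of initial conditions from which no solution converges to $\mathcal A_s$.*

2. *Let $N\ge3$, and let all agents of the directed $N$-cycle use a common rule that has a continuous selection on $(0,1/(N-1)]$. Then this is not a sync-pair.*

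3. *Suppose that a common piecewise continuous rule gives a sync-pair on every rooted digraph with two or three vertices. Then, on the digraph with a single edge, some solution never reaches $\mathcal A_s$.*

A tuning based on the unlabeled neighborhood of a fixed radius assigns one rule to all agents of all sufficiently long cycles. If that rule is piecewise continuous, item 2 shows that the tuning fails. Item 2 also shows that the number $1/(N-1)$ in Theorem 4.1 is not special to the rule (6).

*Proof of item 1.* If $1\in\mathcal R_1(0)\cap\mathcal R_2(0)$, the $2$-cycle has a solution that jumps between $(1,0)$ and $(0,1)$ forever. This is excluded, so by symmetry we may assume $1\notin\mathcal R_1(0)$.

Consider the single edge $(2,1)$. Stability makes $\mathcal A_s$ forward invariant, so the jump from $(0,1)$ shows that $\mathcal R_1(0)\subset\{0,1\}$. Hence $\mathcal R_1(0)=\{0\}$. Since the graph of $\mathcal R_1$ is closed, there is $\delta_1\in(0,1/2)$ with $\mathcal R_1([0,\delta_1])\subset[0,1/2)$. Choose $\delta\in(0,\delta_1]$ with $\psi(\delta,0)\le\delta_1$, where $\psi$ is the bound of Definition 2.1 for this digraph.

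Let $x_0\in[0,\delta]$ and $x_{n+1}\in\mathcal R_1(x_n)$. While $x_n<1/2$, this orbit is realized by a solution that passes through $(x_n,1)$ at time $n$, where $V=x_n$. By induction, $x_n\le\delta_1$ for all $n$. By uniform attractivity, there is $K\ge1$ such that $x_K\le\delta/4$ for all such orbits.

We claim that, for all small $\eta>0$, every sequence with

$$x_0\in[0,\delta],\qquad x_{n+1}\in\mathcal R_1(x_n)+[0,\eta]$$

satisfies $x_n<1/2$ for $n\le K$, and $x_K<\delta/2$. If not, take counterexamples with $\eta\to0$, each stopped at its first violation. Along a subsequence they have the same length and converge. The graph is closed, so the limit is an exact orbit, and it contradicts the preceding bounds.

Put $q:=\lceil4/\delta\rceil$, and take such an $\eta$ with $\eta<1/(2q)$. Form the star with center $1$ and $q$ groups of $K$ leaves. Start the center in $(0,\delta/2)$. For $g=0,\dots,q-1$, give each leaf $j$ of group $g$ an initial phase with $1-\tau_j\in(g/q,\ g/q+\eta)$. These conditions define a nonempty open set.

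While the center is silent, it receives volleys of $K$ pulses. Each volley lasts at most $\eta$, and each pause lasts at most $1/q+\eta\le\delta/2$. By the claim and induction, the phase of the center is at most $\delta$ when a volley starts, below $1/2$ during it, and below $\delta/2$ when it ends. So the center never fires, and leaves in different groups keep their positive distances. ∎

*Proof of item 2.* Call the rule $\mathcal R$ and the selection $h$, and suppose that we have a sync-pair. If $1\in\mathcal R(0)$, a pulse can circulate forever from $(1,0,\dots,0)$ in zero time. Together with invariance of $\mathcal A_s$, this gives $\mathcal R(0)=\{0\}$. Hence $h(x)\to0$ as $x\to0$.

By the intermediate value theorem, some $x\in(0,1/(N-1)]$ satisfies $(N-1)x+h(x)=1$. With edges $(j,j+1)$ modulo $N$, consider the state

$$\big(1,\ x,\ 1-(N-2)x,\ \dots,\ 1-x\big).$$

Agent 1 fires and moves agent 2 to $1-(N-1)x$. After flowing for time $x$, the state is a cyclic shift of the original one. This gives a periodic solution with $V\ge x$ at every firing, a contradiction. ∎

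*Proof of item 3.* Suppose that every solution on the single edge reaches $\mathcal A_s$. Let $h$ be a selection of the rule $\mathcal R$ with finitely many discontinuities. As in item 1, $h(0)=0$, $h$ is continuous at $0$, and orbits of $h$ that start near $0$ stay near $0$. By assumption, each of these orbits hits $0$. So positive zeros of $h$ accumulate at $0$.

Suppose that points with $h>0$ also accumulate at $0$. Then we can choose intervals $I_n=[u_n,v_n]$ near $0$, with $u_n>0$, $h(u_n)=0<h(v_n)$, and $v_{n+1}\le h(v_n)$. By continuity, $h(I_n)\supset I_{n+1}$. By compactness, some orbit visits all the $I_n$ in order and never hits $0$, a contradiction. Hence $h=0$ near $0$.

The cluster set of $h$ at $1^-$ is connected. It lies in $\mathcal R(1)$, which is contained in $\{0,1\}$ by invariance of $\mathcal A_s$. So $h(1^-)$ exists and equals $0$ or $1$. If it equals $1$, apply the preceding argument to the map $y\mapsto1-h(1-y)$, which governs a receiver that lags by $y$. This gives $h=1$ on an interval $(1-\epsilon,1)$.

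Now take the digraph and the state $(1-y,1-y,1)$ of Example 4.1, with $y>0$ small. When agent 3 fires, agent 2 either fires at once or moves to a phase near $0$. In both cases agent 3 ends at $0$, and the root resets agent 2 to $0$ at time $y$. The state is then $(0,0,y)$, which flows back to $(1-y,1-y,1)$. This periodic solution contradicts the sync-pair assumption. ∎

**Remark 5.1.** Theorem 5.1 concerns agents whose only state is the phase. An unbounded extra variable can replace tuning, by the device of growing an estimate that is familiar from self-stabilization [15]. Let agent $j$ use the binary rule with threshold $1/z_j$, where $z_j\ge2$, and add $x$ to $z_j$ whenever a pulse resets it from $x$ to $0$.

A receiver always copies the sender's position on the circle. So $V$ never increases, and there are at most $N^2$ jumps per period. Each reset from a positive phase adds at least $w$ to $z_j$, where $w$ is the least distance between distinct initial positions. Such resets are impossible once $1/z_j<w$, so there are finitely many. At any later instant, an agent has phase $0$ only if it has just fired, and the next firing of a root makes every agent fire. This argument bounds neither $z_j$ nor the synchronization time uniformly.

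## VI. Conclusion

For PCOs with a common frequency and instantaneous pulses on a fixed digraph, randomness is not needed for stable global synchronization on all rooted digraphs. Memoryless rules achieve it when they are tuned from the labels in each agent's in-neighborhood, or from the size of the network. Memoryless rules that ignore the network cannot achieve it. The randomness in [1] therefore removes the need for tuning, and it gives exact synchronization in finite time, which a common piecewise continuous deterministic rule cannot do stably on all rooted digraphs.

We have not treated transmission delays or switching digraphs. We also leave open whether an agent's own label and in-degree suffice for tuning.

## References

[1] M. U. Javed, J. I. Poveda, and X. Chen, "A stochastic binary vertex-triggering resetting algorithm for global synchronization of pulse-coupled oscillators," arXiv:2203.06707, 2022.

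[2] M. U. Javed, J. I. Poveda, and X. Chen, "Scalable resetting algorithms for synchronization of pulse-coupled oscillators over rooted directed graphs," arXiv:2006.11856, 2020.

[3] A. R. Teel and J. I. Poveda, "A hybrid systems approach to global synchronization and coordination of multi-agent sampled-data systems," in *Proc. IFAC Conf. Analysis and Design of Hybrid Systems*, 2015.

[4] J. I. Poveda and A. R. Teel, "Hybrid mechanisms for robust synchronization and coordination of multi-agent networked sampled-data systems," *Automatica*, vol. 99, 2019.

[5] F. Núñez, Y. Wang, and F. J. Doyle III, "Global synchronization of pulse-coupled oscillators interacting on cycle graphs," arXiv:1403.2116, 2014.

[6] F. Núñez, Y. Wang, and F. J. Doyle III, "Synchronization of pulse-coupled oscillators on (strongly) connected graphs," *IEEE Trans. Autom. Control*, vol. 60, pp. 1710–1715, 2015.

[7] H. Gao and Y. Wang, "On the global synchronization of pulse-coupled oscillators interacting on chain and directed tree graphs," arXiv:1903.01651, 2019.

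[8] H. Lyu, "Global synchronization of pulse-coupled oscillators on trees," arXiv:1604.08381, 2016.

[9] A. V. Proskurnikov and M. Cao, "Synchronization of pulse-coupled oscillators and clocks under minimal connectivity assumptions," arXiv:1510.02338, 2015.

[10] J. Klinglmayr, C. Kirst, C. Bettstetter, and M. Timme, "Guaranteeing global synchronization in networks with stochastic interactions," *New J. Phys.*, vol. 14, 073031, 2012.

[11] J. Klinglmayr, C. Bettstetter, M. Timme, and C. Kirst, "Convergence of self-organizing pulse-coupled oscillator synchronization in dynamic networks," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[12] B. Charron-Bost and L. Penet de Monterno, "Clock synchronization is almost impossible with bounded memory," arXiv:2411.10289, 2024.

[13] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

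[14] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[15] P. Boldi and S. Vigna, "Universal dynamic synchronous self-stabilization," *Distributed Computing*, vol. 15, 2002.

## Appendix

### A. Proof of Lemma 2.2

By (3), $m$ never decreases. So $p_j:=\theta_j-m(n)$ is nonnegative from round $n$ on. Again by (3), a pulse from $i$ to $j$ gives $p_j^+\ge\gamma\max\{p_i,p_j\}$.

At the start of round $n$, mark $i^*$. Afterwards, mark each agent that receives a pulse from a marked agent. By induction, after $q$ jumps every marked agent has $p_j\ge\gamma^q(\theta_{i^*}(n)-m(n))$.

Every agent fires in every round, so all agents are marked within $N$ rounds. These rounds contain at most $JN$ jumps, which gives the bound. ∎

### B. Proof of Proposition 2.3

Suppose that $V<\delta$ at $(t_1,k_1)$, and choose offsets with $M-m=V$. By Lemma 2.1, the interval $[m,M]$ never grows afterwards. Let $\theta^\circ$ be its midpoint at $(t_1,k_1)$. After adding an integer to all offsets, we may assume that $s:=\theta^\circ-1/2\in(t_1,t_1+1]$.

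Define rounds using this $s$. All offsets stay in $(s+1/4,\ s+3/4)$. A firing of agent $i$ in round $n$ therefore occurs at time $t=n+\theta_i$.

At the start of round $n$, we have $\tau_j=1-(n+\theta_j-t)$ for every $j$. While this identity holds, a pulse received by $j$ has $\theta_i=t-n\le\theta_j$. Such a pulse preserves the identity and does not increase $\theta_j$. Hence $j$ fires in the round. Its first firing occurs at a time $n+f_j$, where $f_j$ is at most every earlier value of $\theta_j$ in the round.

Let $(i,j)\in\mathcal E$. If $j$ has already fired when $i$ first fires, then $f_j\le f_i$. Otherwise, (4) gives $f_j\le\gamma f_i+(1-\gamma)M(n)$. In both cases,

$$M(n)-f_j\ge\gamma\,\big(M(n)-f_i\big).$$

Following paths from a root $i^*$, we obtain

$$F:=\max_jf_j\ \le\ M(n)-\gamma^N\big(M(n)-\theta_{i^*}(n)\big).$$

After its first firing in the round, agent $j$ satisfies $\theta_j\le t-n$, by (4). So all offsets are at most $F$ at $(n+F)^+$, and $M(n+N)\le F$. Combining this with Lemma 2.2 gives

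$$M(n+N)-m(n+N)\le(1-\gamma^{JN})\,\big(M(n)-m(n)\big).$$

Hence there are $c_1,\lambda>0$, independent of the solution, such that

$$V(\tau(t,k))\le c_1e^{-\lambda(t-t_1)}V(\tau(t_1,k_1))$$

at all later hybrid times.

If $V(\tau(0,0))<\delta$, take $(t_1,k_1)=(0,0)$. Otherwise, take $t_1\le T^*$ as in the hypothesis, and use $V\le1\le V(\tau(0,0))/\delta$ up to $(t_1,k_1)$. In both cases we obtain the exponential bound of Definition 2.1. ∎
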